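# Lexicographic POMDPs with Exogenous Hidden State: Quasi-Polynomial Planning at Every Fixed Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lexicographic POMDPs (LPOMDPs) whose hidden state evolves and is sensed independently of the agent's actions, as a driver's fatigue does in semi-autonomous driving. The *width* of such a problem is the largest number of visible states reachable at one time. For fixed width, a fixed number of objectives, and positive slacks, we give a randomized planner that meets every slack constraint at the initial belief and is within $\epsilon$ of optimal on the last objective. Its cost is polynomial in the numbers of states and observations. It is quasi-polynomial in the number of actions, the effective horizon, $1/\epsilon$, and the inverse slack. No observability or mixing assumption is needed. The result follows from a general theorem: a system with a fixed number of controlled modes, driven by any simulable process and earning bounded rewards, can be controlled near-optimally in quasi-polynomial time. With simulator access alone, exponential cost is unavoidable once the width is linear in the horizon.

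## 1 Introduction

Many planning problems couple a small controlled system to a large process that the agent cannot influence. Examples include switching a power plant as prices move [Carmona and Ludkovski, 2008], allocating resources under outside demand [Sinclair *et al.*, 2023], and sharing control of a car with a driver who may be tired. Wray and Zilberstein [2015] introduced the LPOMDP for the last of these. Their model ranks several objectives and lets each give up some *slack* for the benefit of later ones. The guarantee for their point-based solver depends on the density of a set of belief points, so it needs exponentially many points in the number of hidden states. Sparse sampling avoids that dependence, but is exponential in the horizon [Kearns *et al.*, 2002].

Known ways around these two costs require other restrictions. Quasi-polynomial planning is possible when observations are sufficiently informative [Golowich *et al.*, 2022; Dobson *et al.*, 2026]. Multilevel methods are polynomial in $1/\epsilon$ when the discount factor is fixed [Beck *et al.*, 2023]. The closest work is that of Chen and Goldberg [2018], who solve optimal stopping for any simulable process with horizon $h$ in time $\exp(O(\epsilon^{-2}))h^{O(1/\epsilon)}$; see also AmaniHamedani *et al.* [2026]. Stopping involves one irreversible decision. A car may change its level of automation at every step, and many small decisions can jointly determine its value.

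Consider a car on a fixed route with $m$ levels of automation, with costs and constraints on moving between them. The driver is an arbitrary hidden Markov model, which may have very many states and an unreliable sensor. This problem has width $m$, however long the route is. An unrestricted city network has large width and is not covered by our upper bound.

Our main contribution is an algorithm for every problem of fixed width $m$ that is driven by a simulable process and has rewards in $[-1,1]$. Its cost is $\exp(O(\log^{4m+1}N))$, where $N$ bounds the horizon, the number of actions, and $1/\epsilon$ (Theorem 1). To our knowledge, no quasi-polynomial bound was known even for switching among three modes. We derive a planner for LPOMDPs with exogenous hidden state, fixed width, a fixed number of objectives, and positive slacks (Theorem 2). We also prove that $2^h$ simulator calls can be necessary at width $O(h)$ (Theorem 3).

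The algorithm is an induction on width. A reference policy occupies one mode at each time, so a deviation from it has only $m-1$ modes available until it returns. We combine such deviations in polylogarithmically many rounds, using prices as in fractional packing [Garg and Könemann, 2007]. This requires a reference policy that does not terminate early, and a second construction supplies one.

Section 2 defines the models. Section 3 describes the algorithm, and Section 4 proves the upper and lower bounds. Section 5 discusses what remains open.

## 2 Problem Definition

**Definition 1.** An **exogenous LPOMDP** consists of:

- a finite state set $S=X\times\Theta$, where $x\in X$ is observed and $\theta\in\Theta$ is hidden
- finite sets $A$ of actions and $\Omega$ of sensor readings
- dynamics of the form $Pr(x',\theta',\omega\mid x,\theta,a)=P(\theta',\omega\mid\theta)\,P(x'\mid x,a,\omega)$
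- rewards $R_1,\dots,R_k:S\times A\to[0,1]$, in order of priority
- slacks $\delta_1,\dots,\delta_{k-1}\in(0,1]$ and a discount factor $\gamma\in[0,1)$
- an initial visible state $x_0$ and an initial belief $b_0$ over $\Theta$

Let $X_0=\{x_0\}$. Let $X_{t+1}$ contain every $x'$ with $P(x'\mid x,a,\omega)>0$ for some $x\in X_t$, $a$, and $\omega$. The *width* is $\max_t|X_t|$.

We normalize values as $V_i^\pi=(1-\gamma)\mathbb{E}^\pi\sum_t\gamma^tR_i(s_t,a_t)$. Let $\Pi_1$ contain all randomized, history-dependent policies, and define

$$v_i=\max_{\pi\in\Pi_i}V_i^\pi,\qquad \Pi_{i+1}=\{\pi\in\Pi_i: V_i^\pi\ge v_i-\delta_i\}.\tag{1}$$

The achievable value vectors form a convex set, because policies can be mixed. The set is compact, because discounted values are continuous on the compact product space of policies. Equation 1 measures slack at the initial belief, in the manner of Pineda *et al.* [2015]. Wray and Zilberstein instead restrict the actions at each belief. For two objectives, their Proposition 2 places the resulting policy in $\Pi_2$, so $v_2$ is at least its secondary value.

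Our algorithm works in a more general model. All distributions below are discrete.

**Definition 2.** A **driven problem** of width $m$ and horizon $h$ consists of:

- a set of *signals*, where each signal $z$ has a time $t(z)\in\{0,\dots,h\}$ and a list $I(z)$ of at most $m$ *modes*
- a finite action set $A$
- a *simulator* that, given $z$ with $I(z)\neq\emptyset$, draws a signal $z'$ of time $t(z)+1$, together with tables $r(x,a)\in\mathbb{R}$ and $f(x,a)\in I(z')\cup\{\dagger\}$ for all $x\in I(z)$ and $a\in A$

The joint law of $(z',r,f)$ depends only on $z$. A signal is *final* if $I(z)=\emptyset$, which is always the case at time $h$. The process ends at its first final signal.

A controller in mode $x$ chooses $a$ before the transition is drawn. It receives $r(x,a)$ and moves to $f(x,a)$. A controller that moves to $\dagger$ is *dead* and earns nothing further. The optimal values satisfy $V(z,\dagger)=0$ and

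$$Q(z,x,a)=\mathbb{E}[r(x,a)+V(z',f(x,a))\mid z],\qquad V(z,x)=\max_aQ(z,x,a).\tag{2}$$

Several controllers can run on the same sequence of transitions. Two that share a mode and choose the same action have the same reward and successor. We measure cost by counting simulator calls and arithmetic operations.

## 3 Solving Driven Problems

We first set conventions for nested simulation. We then describe three procedures: hindsight iteration, guide improvement, and error halving.

### 3.1 Nested Simulation

Fix the width and let $N=\max\{2,h,|A|,1/\epsilon\}$. Constants in $O(\cdot)$ may depend on the width. Every auxiliary problem below has horizon at most $h$, has $O(|A|)$ actions, has rewards bounded by $N^{O(1)}$, and is solved to accuracy $N^{-O(1)}$.

**Averages.** Statistical error enters only when we average independent copies of a variable bounded by $N^{O(1)}$. By Hoeffding's inequality, $N^{O(1)}$ copies give the required accuracy except with probability $2^{-2N}$. We analyze an *idealized* execution, in which an average that misses its accuracy is replaced by the exact mean. Estimates remain random, but they always meet their error bounds. The proof of Theorem 1 removes this idealization.

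**Depth.** The given simulator has depth $0$. A routine has depth $d+1$ if it takes $N^{O(1)}$ steps, each an arithmetic operation or a call to a routine of depth at most $d$. One exponent will serve for all our routines, so depth $d$ means cost $N^{O(d)}$. Depths add when a routine is run on a simulator that is itself a routine.

Let $D_m$ be a depth sufficient to estimate any $V(z,x)$ in a problem of width $m$, relative to that problem's simulator. We have $D_0=0$.

With depth $D_m+O(1)$ we can estimate every $Q(z,x,a)$ within $\eta/2$ and choose an action with $V-Q\le\eta$. Doing so at every step loses at most $h\eta$. This is the finite-horizon form of the one-step slack bound of Wray and Zilberstein [2015].

**Enlargements.** An *enlargement* attaches a record to the signal. The initial record may be random. After each transition, the record is updated using that transition and fresh randomness. Given the enlarged history, the next transition still has its original law. By backward induction, access to the record does not change optimal values.

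We use records to store estimates and the states of other controllers. A *guide* is a controller, launched from a specified pair $(z_0,x_0)$, whose current mode and action are stored in an enlargement. Its *gap* is $V(z_0,x_0)$ minus its expected total reward, where the expectation includes the initial record. It is *persistent* if it is alive at every nonfinal signal. Its depth is that of the routines which draw and update the record.

### 3.2 Hindsight Iteration

We will need to solve one kind of stopping problem. Each transition pays a random reward $r$, stopping pays $g(z)$, and stopping is compulsory at final signals. At nonfinal signals the value is

$$H(z)=\max\{g(z),\ \mathbb{E}[r+H(z')\mid z]\}.$$

Let $b$ bound $|r|$ and $|g|$, and put $U(z)=b(h-t(z)+1)$. The costs $s=U-g$ and $c(z)=b-\mathbb{E}[r\mid z]$ are nonnegative. The function $e=U-H$ equals $s$ at final signals, and elsewhere

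$$e(z)=\min\{s(z),\ c(z)+\mathbb{E}[e(z')\mid z]\}.\tag{3}$$

For a path from $z=z_t$ to a final signal, define the best cost in hindsight and its mean:

$$Y=\min_{u\ge t}\big[c(z_t)+\dots+c(z_{u-1})+s(z_u)\big],\qquad d(z)=\mathbb{E}[Y\mid z].$$

One iteration replaces the costs by

$$s(z)-d(z)\qquad\text{and}\qquad c(z)+\mathbb{E}[d(z')\mid z]-d(z).\tag{4}$$

We store nonnegative estimates of these costs in an enlargement and repeat. Iterated hindsight bounds of this kind appear in Chen and Glasserman [2007] and Chen and Goldberg [2018]. Proposition 1 proves the rate that we need.

### 3.3 Guide Improvement

The input is a persistent guide in a problem of width $m$, a constant $\kappa\in(0,1)$, and a tolerance $\xi$. Rescale the rewards and $\xi$ so that $|r|\le1/(2h)$. We may assume $\xi\le1$. Put $\zeta=\xi/(6h)$.

A controller's *surplus* at a step is its reward minus the guide's reward. Total surplus over any set of steps lies in $[-1,1]$.

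An *excursion* begins with a step taken from the guide's mode. It continues until the controller is next in the guide's mode or the signal is final. In particular, an excursion on which the controller dies lasts until the final signal.

Given prices $p(z)\ge0$, the *profit* of an excursion is the sum of surplus minus price over its steps. Let $\phi(z)$ be the greatest expected profit of an excursion that begins at $z$.

After its first step, an excursion is a driven problem of width $m-1$:

- Its modes are those other than the guide's, and its rewards are surplus minus price.
- Entering the guide's mode is treated as death.
- On a true death, we also subtract the guide's rewards and the prices along an independently simulated continuation. This charge has the correct conditional mean.

With added depth $D_{m-1}+O(1)$, we can therefore estimate $\phi$ within $\zeta$ and perform an excursion with expected profit at least $\phi-\zeta$.

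Choose a constant $\rho\le\kappa/2$ with $1/\rho$ a positive integer, and let $\lambda=1+\rho$. Set

$$J=K/\rho,\qquad L=J+K=\lambda J,\qquad M=(J+1)L,$$

where $K$ is the least positive integer satisfying

$$\zeta^2\lambda^K\ge M(M+h).\tag{5}$$

Then $K=O(\log N)$, $M=O(\log^2N)$, and $\lambda^L=N^{O(1)}$.

The procedure has phases $j=0,\dots,J$, each of $L$ rounds. Every round adds one controller, called a *scout*, to the record. Let $q(z)$ count the scouts from earlier rounds, over all phases, whose excursions include the current step. In phase $j$ the price is

$$p(z)=\zeta\lambda^{\min\{q(z),L\}-j}.\tag{6}$$

The new scout starts at $(z_0,x_0)$. Whenever it is not on an excursion, it estimates $\phi$ under the current prices. If the estimate exceeds $2\zeta$, it begins an excursion as above. Otherwise it copies the guide for one step.

Finally, we record $L$ more controllers, called *carriers*. A free carrier copies the guide. Each excursion that a scout begins is assigned to a free carrier, if there is one. That carrier copies the scout until the excursion ends and then becomes free again. The output guide is one carrier, chosen uniformly at the start.

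### 3.4 Error Halving

The input is an estimator $B$ with $|B-V|\le\beta$ at every signal and mode. We seek an estimate of a given $V(z_0,x_0)$ within $\beta/2$. Store $B(z,x)$, for all $x\in I(z)$, in the record.

**Step 1: Find a guide in a problem without early death.** The *relaxed problem* has the same modes and two new rules.

- Before acting, a controller in mode $x$ may *jump* to a mode $y\ne x$, receiving $B(z,x)-B(z,y)-3\beta$. The jump and the following action form a single action.
- A controller that dies on entering a nonfinal signal $z'$ is *revived* in the first mode $y$ of $I(z')$, receiving $-B(z',y)-2\beta$.

Write $r^+$ for the total reward of a step in this problem. Every guide in it is persistent. Starting from any guide, apply guide improvement $O(\log N)$ times with $\kappa=1/2$ and $\xi=\beta/4$. Call the result $\sigma$, and write $x^\sigma$ for its mode before any jump.

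**Step 2: Build a clock.** Consider the stopping problem that follows $\sigma$ and collects its rewards $r^+$. Stopping pays $B(z,x^\sigma)$, or $0$ at a final signal. Let $H$ be its value, and put

$$w(z)=H(z)-\mathbb{E}[r^++H(z')\mid z]\ge0.$$

Using hindsight iteration, store an estimate $\hat w\ge0$ within $\beta/h$ of $w$.

**Step 3: Mark cuts.** A nonfinal time $t$ is a *cut* if any of the following holds:

- $\sigma$ jumps at time $t$.
- $\sigma$ was revived on entering time $t$.
- The sum of $\hat w$ over the times after the previous cut, up to and including $t$, exceeds $\beta$. Before the first cut, this sum starts at time $0$.

The record stores the running sum and whether the current time is a cut.

**Step 4: Back up between cuts.** From a cut at time $t$, let $\nu=t+1$. From any other nonfinal time, let $\nu$ be the next cut or final time. For a function $F$ with $F(\cdot,\dagger)=0$, define

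$$(\mathcal{T}F)(z_t,x)=\max_\pi\mathbb{E}^\pi\Big[\sum_{t\le u<\nu}r_u+F(z_\nu,x_\nu)\Big].$$

The rewards and dynamics here are those of the *original* problem, and signals include their records. Let $F_0=B-\beta$ on live modes, and let $F_n=\mathcal{T}F_{n-1}$.

Put $\alpha=\beta/(8\cdot336)$. We build estimators $\hat F_n$ for $n\le336$, starting with $\hat F_0=F_0$. At a cut, $\hat F_n$ is one Bellman backup of $\hat F_{n-1}$, averaged to accuracy $\alpha$.

Elsewhere we form a *segment problem*. It declares the signal at time $\nu$ final, and pays $\hat F_{n-1}$ to a controller that would be alive there. We estimate its values in two cases.

- **In mode $x^\sigma$.** Improve $\sigma$ with $\kappa=\alpha/(40\beta)$ and $\xi=\alpha/4$. Average the new guide's total reward to accuracy $\alpha/4$.
- **In any other mode.** Treat entering mode $x^\sigma$ before time $\nu$ as death, with the estimate from the first case added to the reward. Solve this problem of width $m-1$ to accuracy $\alpha/4$.

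The output is the average of $\hat F_{336}(z_0,x_0)$ over the initial record, to accuracy $\beta/8$.

## 4 Theoretical Analysis

Propositions 1–3 analyze the three procedures in the idealized execution. Theorem 1 combines them, Theorem 2 adds lexicographic slack, and Theorem 3 shows that the width cannot be left unrestricted.

**Proposition 1 (Stopping).** Hindsight iteration estimates $H$ to accuracy $N^{-O(1)}$ with depth $O(\log N)$.

*Proof.* We have $d\le s$ and $d\le c+\mathbb{E}[d(z')\mid z]$, so the costs in Equation 4 are nonnegative. Substitution in Equation 3 shows that their value is $e-d$.

Suppose that $e\le\beta$ everywhere, and consider the following rule. Stop if $s\le\beta/8$. Otherwise, switch to optimal play if the signal is final, or if continuing would bring the accumulated running cost above $\beta/8$. In all other cases, continue.

If the rule switches, then every stopping cost so far exceeds $\beta/8$, and every later stop incurs running cost above $\beta/8$. Hence $Y>\beta/8$. By Markov's inequality,

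$$e\le\beta/4+\beta\Pr(Y>\beta/8)\le\beta/4+8d.$$

It follows that $e-d\le 7e/8+\beta/32\le29\beta/32$.

Estimating all costs within $\zeta$ changes the value by at most $(h+1)\zeta$. The successive problems therefore satisfy $|e_{n+1}-(e_n-d_n)|\le(h+1)\zeta$. After $n=O(\log N)$ iterations, $0\le e_n\le O(h\zeta)$ everywhere. The sum of estimates of $d_0,\dots,d_{n-1}$ is then within $O(nh\zeta)$ of $e$. Each iteration adds constant depth, and we may take $\zeta=N^{-O(1)}$. □

**Proposition 2 (Guide Improvement).** Given a persistent guide with gap $\Gamma$, guide improvement returns a guide with gap at most $\kappa\Gamma+\xi$. It adds depth $O(\log^2N)(D_{m-1}+1)$.

*Proof.* The depth bound holds because there are $M$ rounds. Let $P$ be the expected sum of the current prices over all steps, and let $P_j$ be its value after the last round of phase $j$. Let $G$ be the sum of the expected total surpluses of all scouts.

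*Price increases are paid for by surplus.* A scout begins an excursion only when $\phi>\zeta$, so each of its excursions has nonnegative conditional expected profit. Outside excursions its surplus is zero. Its expected surplus is thus at least the expected price of its excursion steps.

Adding the scout multiplies the prices of those steps by at most $1+\rho$ and leaves other prices unchanged. The increases of $P$ over all rounds therefore total at most $\rho G$.

*After each phase, $\phi\le3\zeta$ at every reachable signal.* Suppose that $\phi(z)>3\zeta$ under the prices at the end of phase $j$. Earlier prices in that phase were no higher on any path, and later records do not change optimal values under those prices. So $\phi>3\zeta$ held at this step in each of the phase's $L$ rounds.

Each of those $L$ scouts was either already on an excursion or began one here. Thus $q(z)\ge L$, and Equations 5 and 6 give $p(z)\ge\zeta\lambda^K\ge1$. Every excursion from $z$ pays this price and has surplus at most $1$. Hence $\phi(z)\le0$, a contradiction.

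*The scouts earn enough.* The steps of an optimal policy split into at most $h$ excursions, and its expected surplus is $\Gamma$. Therefore $P_j\ge\Gamma-3h\zeta$ for every $j$.

The quantity $P$ starts at no more than $h\zeta$ and ends nonnegative. It falls by $(\rho/\lambda)P_j$ between phases $j$ and $j+1$. Consequently

$$\rho G\ge J\frac{\rho}{\lambda}(\Gamma-3h\zeta)-h\zeta.$$

Since $L=\lambda J$ and $\rho L\ge1$, we obtain

$$G/L\ge\Gamma/\lambda^2-4h\zeta.\tag{7}$$

*The carriers collect almost all of it.* Say that a path *overflows* if more than $L$ scouts are on excursions at some step. The final price at such a step is $\zeta\lambda^K$. Also, $P_J\le h\zeta+\rho G\le h+M$. By Markov's inequality and Equation 5, overflow has probability at most $\zeta/M$.

Without overflow, every excursion receives a carrier, so carriers and scouts have the same total surplus. With overflow, the totals differ by at most $M+L\le2M$. By Equation 7, a uniformly chosen carrier has expected surplus at least $\Gamma/\lambda^2-6h\zeta$. Its gap is at most

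$$(1-\lambda^{-2})\Gamma+6h\zeta\le2\rho\Gamma+\xi\le\kappa\Gamma+\xi.\qquad\square$$

Proposition 2 does not complete the induction by itself. The excursion problems contain early death, so they need not have a good persistent guide. The next proof shows that an optimal policy lives through only a constant expected number of segments, and that each segment has such a guide.

**Proposition 3 (Error Halving).** If $B$ estimates $V$ within $\beta$, error halving estimates $V$ within $\beta/2$. It adds depth $O(\log^3N)(D_{m-1}+1)$.

*Proof.* Define the *loss* $\ell_t$ of a step in the relaxed problem as the sum of three nonnegative terms:

- for a jump from $x$ to $y$, the amount $V(z,x)-V(z,y)-B(z,x)+B(z,y)+3\beta\in[\beta,5\beta]$
- for the action $a$, taken from the mode $y$ occupied after any jump, the regret $V(z,y)-Q(z,y,a)$
- for a revival in mode $y'$, the amount $B(z',y')+2\beta-V(z',y')\in[\beta,3\beta]$

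Here $V$ and $Q$ belong to the original problem. By Equation 2, the conditional mean of $r_t^++\ell_t+V(z_{t+1},x_{t+1})$ is $V(z_t,x_t)$. For stopping times $u\le u'$, no later than the final time, it follows that

$$\mathbb{E}_u\sum_{u\le t<u'}\ell_t=V(z_u,x_u)-\mathbb{E}_u\Big[\sum_{u\le t<u'}r_t^++V(z_{u'},x_{u'})\Big],\tag{8}$$

where $\mathbb{E}_u$ conditions on the enlarged history at time $u$. In particular, maximizing relaxed reward is the same as minimizing expected total loss. By Proposition 2, $\sigma$ is within $\beta$ of that minimum.

*The guide loses little while an optimal policy is alive.* Let $\pi^*$ be optimal in the original problem from $(z_0,x_0)$, and let $\tau$ be the first time at which it is dead.

In the relaxed problem, consider a controller that follows $\pi^*$ before time $\tau$. If the process continues, it then moves to the mode from which $\sigma$ acts and copies $\sigma$. Its loss before $\tau$ is at most $3\beta$, from one revival. Its later loss exceeds that of $\sigma$ by at most $5\beta$, from one jump. The losses of $\sigma$ therefore satisfy

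$$\mathbb{E}\sum_{t<\tau}\ell_t\le3\beta+5\beta+\beta=9\beta.\tag{9}$$

From now on, $\ell_t$ refers to $\sigma$.

*The clock tracks the loss.* Stopping immediately gives $H(z)\ge V(z,x^\sigma)-\beta$. Equation 8 and $\ell_t\ge0$ give $H(z)\le V(z,x^\sigma)+\beta$.

By the definition of $w$, Equation 8 also holds along $\sigma$ with $w$ and $H$ in place of $\ell$ and $V$. Subtracting the two identities and allowing for the error in $\hat w$ gives

$$\Big|\mathbb{E}_u\sum_{u\le t<u'}(\hat w_t-\ell_t)\Big|\le3\beta.\tag{10}$$

*There are few cuts before $\tau$.* Each jump or revival loses at least $\beta$. By Equation 9, these cause at most $9$ cuts before $\tau$ in expectation.

The remaining cuts correspond to disjoint sets of times, each with $\hat w$-sum above $\beta$. By Equations 9 and 10, there are at most $12$ of these before $\tau$ in expectation. The expected total is at most $21$.

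*The exact backups are accurate.* The operator $\mathcal{T}$ is monotone, is nonexpansive in the supremum norm, and fixes $V$. Since $V-2\beta\le F_0\le V$, the same bounds hold for every $F_n$.

Let $0=\nu_0,\nu_1,\dots$ be the successive times used by $\mathcal{T}$, held constant once the signal is final. If $\nu_n<\tau$, then at least one of any two consecutive times among $\nu_0,\dots,\nu_n$ is a cut. There are then at least $n/2$ cuts before $\tau$, so $\Pr(\nu_n<\tau)\le42/n$. Following $\pi^*$ until $\nu_n$ shows that

$$0\le V(z_0,x_0)-\mathbb{E}F_n(z_0,x_0)\le2\beta\Pr(\nu_n<\tau),$$

where the expectation is over the initial record. For $n=336$, the right side is at most $\beta/4$.

*The estimated backups are accurate.* We show by induction that $|\hat F_n-F_n|\le n\alpha$. At a cut, the inductive step is immediate.

At any other nonfinal signal, the segment problem has value within $(n-1)\alpha$ of $F_n$, and its terminal payments are within $3\beta$ of $V$. The guide $\sigma$ does not jump in the segment and can die only on its last transition. It is therefore a persistent guide for the segment problem.

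The sum of $\hat w$ over the segment's steps is at most $\beta$. By Equation 10, the expected sum of the regrets of $\sigma$ there is at most $4\beta$. So $\sigma$ earns at least $V(z,x^\sigma)-7\beta$, while the optimum is at most $V(z,x^\sigma)+3\beta$. Its gap is at most $10\beta$.

Proposition 2 reduces this gap to $\alpha/2$. The estimate in mode $x^\sigma$ is thus within $3\alpha/4$ of the segment value. A controller starting in another mode receives that estimate at most once, so its value is estimated within $\alpha$. This completes the induction.

The output has error at most $\beta/4+336\alpha+\beta/8=\beta/2$. For the depth, Step 1 nests $O(\log N)$ guide improvements and Step 2 adds $O(\log N)$. Step 4 nests a constant number of guide improvements, with constant $\kappa$, and a constant number of problems of width $m-1$. □

**Theorem 1 (Planning at Fixed Width).** Fix $m\ge1$. Consider driven problems of width $m$ with $|r|\le1$, and let $N=\max\{2,h,|A|,1/\epsilon\}$. Any $V(z,x)$ can be estimated within $\epsilon$, with probability at least $1-2^{-N}$, at cost

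$$\exp\big(O(\log^{4m+1}N)\big).$$

There is also a randomized policy, $\epsilon$-optimal from every $(z,x)$, that chooses each action from the current $(z,x)$ within the same cost bound.

*Proof.* Start with $B=0$, whose error is $N^{O(1)}$, and apply Proposition 3 a total of $O(\log N)$ times. This gives

$$D_m=O(\log^4N)(D_{m-1}+1),\qquad\text{so}\qquad D_m=O(\log^{4m}N).$$

The polynomial bounds are uniform over these repetitions. Every $B$ is within $N^{O(1)}$ of the same $V$, repeated guide improvement leaves the underlying rewards unchanged, and costs in hindsight iteration grow only additively. The exponents increase only when the width decreases, which happens $m$ times. The cost is therefore $N^{O(D_m)}$.

The real and idealized executions can be coupled to agree until an average first misses its accuracy. Once $N$ exceeds a constant depending on $m$, there are at most $2^N$ averages. The executions then disagree with probability at most $2^{-N}$. Smaller values of $N$ can be replaced by that constant.

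For the policy, choose actions with one-step regret at most $\epsilon/(2h)$, as in Section 3.1. Increase $N$ polynomially so that the probability of any failure over $h$ decisions is at most $\epsilon/(4h)$. Total rewards lie in $[-h,h]$, so the expected loss is at most $\epsilon$. □

We now return to LPOMDPs. The hidden dimension affects only the cost of a simulator call.

**Theorem 2 (Lexicographic Planning; Slack Correctness).** Fix $m\ge1$ and $k\ge2$. For an exogenous LPOMDP of width at most $m$ with $k$ objectives and $\epsilon\in(0,1)$, let

$$\delta=\min_i\delta_i>0,\qquad N=2+|A|+\frac{1}{(1-\gamma)\epsilon\delta}.$$

There is an algorithm that, with probability at least $0.99$, returns a randomized policy $\pi$ satisfying

$$V_i^\pi\ge v_i-\delta_i\quad(i<k),\qquad V_k^\pi\ge v_k-\epsilon.$$

Both the algorithm and each decision of $\pi$ use $\mathrm{poly}(|S|,|A|,|\Omega|)\cdot\exp(O(\log^{4m+1}N))$ arithmetic operations.

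*Proof.* Let $\mu=(\delta/2)^{k-1}$ and $\zeta=\epsilon\mu(\delta/3)^{k-1}/10$.

*One weighted objective.* Fix weights $w$ in the probability simplex, and truncate at $h=\lceil\ln(2/\zeta)/(1-\gamma)\rceil$. This changes values by at most $\zeta/2$.

By Definition 1, the belief $b_t$ over $\Theta$ depends only on the sensor readings, whose law is unaffected by actions. Take $(t,b_t)$ as the signal, with modes $X_t$ for $t<h$. The simulator draws a reading $\omega$, updates the belief, and draws each $f(x,a)$ from $P(\cdot\mid x,a,\omega)$. On the last step it sets $f=\dagger$. Its rewards are

$$r(x,a)=(1-\gamma)\gamma^t\sum_\theta b_t(\theta)\sum_iw_iR_i(x,\theta,a).$$

Equation 2 is now the Bellman equation of the truncated POMDP. Theorem 1 gives a policy $\pi_w$ that is $\zeta$-optimal for the weighted objective.

*The achievable set.* Take $\pi_w$ for every $w$ in a grid of $\ell_1$-mesh $\zeta$, which has $N^{O(1)}$ points. By simulation, estimate all their value vectors within $\zeta$ in each coordinate, with overall success probability $0.99$. Let $C'\subseteq[0,1]^k$ be the convex hull of the estimates, and let $C$ be the true achievable set.

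Call two sets *$\eta$-close* if, for each point $y$ of either set, the other has a point $y'\ge y-\eta\mathbf{1}$. Every point of $C'$ is within $\zeta$ of the value of the corresponding mixture of policies. Conversely, for $y\in C$ and any weights $w$, the nearest grid point shows that

$$\max_{y'\in C'}w\cdot y'\ge w\cdot y-4\zeta.$$

By the minimax theorem, $C$ and $C'$ are $4\zeta$-close.

*Stability of the slack constraints.* Apply Equation 1 to both sets, obtaining subsets $C_i,C_i'$ and optima $v_i,v_i'$. Let $u_i$ maximize coordinate $i$ over $C_i'$; it is found by linear programming.

Suppose that $C_i$ and $C_i'$ are $\eta$-close, so that $|v_i-v_i'|\le\eta$. For $y\in C_{i+1}$, choose $y'\in C_i'$ with $y'\ge y-\eta\mathbf{1}$. Then $y_i'\ge v_i'-\delta_i-2\eta$. Mixing in $u_i$ with weight $2\eta/(\delta_i+2\eta)$ gives a point of $C_{i+1}'$, and lowers no coordinate by more than $2\eta/\delta_i$.

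The same argument applies with the sets exchanged. Thus $C_{i+1}$ and $C_{i+1}'$ are $(3\eta/\delta)$-close. By induction and the choice of $\zeta$,

$$|v_i-v_i'|+\zeta\le\epsilon\mu/2\quad\text{for all }i.\tag{11}$$

*Exact feasibility.* Define $y^{(1)}=u_1$ and $y^{(i+1)}=(\delta/2)y^{(i)}+(1-\delta/2)u_i$. Each step satisfies the new constraint with margin at least $\delta/2$, and retains at least a fraction $\delta/2$ of every earlier margin. Hence $y^{(k)}_i\ge v_i'-\delta_i+\mu$ for all $i<k$.

Return the mixture of policies corresponding to $(1-\epsilon/2)u_k+(\epsilon/2)y^{(k)}$. For $i<k$, its estimated value is at least $v_i'-\delta_i+\epsilon\mu/2$. For $i=k$, it is at least $v_k'-\epsilon/2$. Equation 11 gives the stated inequalities. □

Some dependence on width is necessary in Theorem 1. The construction below combines secret sharing [Shamir, 1979] with the way a false claim persists in the sum-check protocol [Lund *et al.*, 1992].

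**Theorem 3 (Necessity of a Width Bound).** Let $m\ge3$ be prime, let $h\ge1$, and put $\Delta=(1-1/(m-1))^h$. Consider driven problems of width $m$ and horizon $h$, with $m$ actions and total reward in $[0,1]$. Suppose that an algorithm with only simulator access estimates their values with error below $\Delta/2$ and success probability at least $2/3$. Then it makes at least $2^h$ calls in the worst case.

*Proof.* Signals are words of length at most $h$ over the nonzero elements of the field $\mathbb{F}_m$. Each transition appends a uniformly chosen letter $\omega$. An instance assigns a label $s(z)\in\mathbb{F}_m$ to each word. The empty word has label $0$ or $1$, and

$$s(z\omega)=s(z)+c_z\omega,$$

where the coefficients $c_z$ are drawn independently and uniformly, and are then fixed.

Modes and actions are elements of $\mathbb{F}_m$, and the initial mode is $0$. Action $a$ moves mode $x$ to $x+a\omega$. The last transition instead kills the controller, paying $1$ if $x+a\omega=s(z\omega)$. All other rewards are zero.

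If the root label is $0$, playing $c_z$ keeps the mode equal to the label, so the value is $1$. If mode and label differ, any action makes them equal for at most one letter $\omega$. The value for root label $1$ is therefore at most $1-\Delta$. An accurate estimate determines the root label.

We claim that the joint law of any fewer than $2^h$ leaf labels is the same for every root label in $\mathbb{F}_m$. This is trivial at height zero. At height $h$, at most one child subtree contains $2^{h-1}$ or more of the chosen leaves. Given the children's labels, the subtrees are independent. By induction, the chosen labels in each of the other subtrees have a law that does not depend on that child's label. The exceptional child, if there is one, has a uniform label whatever the root label is. This proves the claim.

Each call reveals at most one leaf label and nothing else about the instance. Fix the random choices of the algorithm and the simulator. Any transcript of fewer than $2^h$ calls then specifies values for a fixed set of fewer than $2^h$ leaves. It is equally likely under both root labels, so the average success probability is at most $1/2$. □

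For a prime $m$ between $2h$ and $4h$, we have $\Delta\ge1/2$, so even accuracy $1/5$ needs $2^h$ calls. For fixed $m$ and small $\epsilon$, taking $h=\lfloor(m-2)\ln(1/(3\epsilon))\rfloor$ gives $\Delta\ge3\epsilon$ and a lower bound of $(1/\epsilon)^{\Omega(m)}$. These instances have descriptions of size exponential in $h$, so the bound concerns simulator access only.

## 5 Conclusion

When the hidden state is exogenous and the width is fixed, near-optimal planning need not be exponential in either the hidden dimension or the horizon. This holds for any simulable driving process with bounded rewards. It extends to any fixed number of lexicographic objectives with positive slack at the initial belief.

The result is a complexity bound, and its constants are too large for practical use. We have not shown that fixed width permits polynomial time; by Theorem 3, the exponent of such a simulator algorithm would have to grow at least linearly with the width. We also leave open explicitly specified exogenous LPOMDPs of unrestricted width, and slack constraints that must hold after every history.
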